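\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb, bm, booktabs, fullpage}

\newtheorem{ex}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\inc}{\mathrm{i}}

\title{Sharp Convergence Rates for $K$-Adaptability Branch-and-Bound\\ in Two-Stage Mixed-Integer Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The branch-and-bound scheme of Subramanyam, Gounaris and Wiesemann solves mixed-integer $K$-adaptability problems by branching on most violated scenarios. It is known to converge asymptotically, with no rate. We show that a different choice of scenarios makes it converge \emph{linearly} on every instance. For fixed $K$, accuracy $\epsilon$ is reached at depth $\mathcal{O}(f\log(f/\epsilon))$, where $f$ counts the faces of the uncertainty set of dimension below $K$. The tree therefore has size polynomial in $1/\epsilon$. The bound is independent of the numbers of continuous decisions, integer decisions and constraints, and each scenario can be found in polynomial time from the list of these faces. Pure integer problems with uncertain constraints are solved exactly at a depth logarithmic in the magnitude of the data. For boxes, integer budget sets and simplicial polytopes, no choice of scenarios improves on the order $f\log(1/\epsilon)$. We also determine the worst-case behavior of the original rule. Its depth is $\Theta(\epsilon^{-\min\{K,N_p+1\}/2})$ for $N_p$ uncertain parameters and $K\ge2$, and for $K \geq 3$ its tree size is exponential in this quantity.
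\end{abstract}

\section{Introduction}

Planners who face uncertainty often prepare a few contingency plans and carry out the most suitable one once the facts are known. In robust optimization this practice is modeled by the \emph{$K$-adaptability problem}
\begin{equation}\label{eq:kadapt}
\inf_{\substack{\bx\in\X,\\ \by\in\Y^K}}\;\sup_{\bxi\in\Xi}\;\inf_{k\in\K}
\left\{\bm c^\top\bx+\bm d(\bxi)^\top\by_k \,:\, \bm T(\bxi)\bx+\bm W(\bxi)\by_k\le\bm h(\bxi)\right\}.
\end{equation}
Here $\K=\{1,\dots,K\}$, there are $L$ constraints, and $\bm d,\bm T,\bm W,\bm h$ depend affinely on $\bxi$. Each of $\X\subseteq\R^{N_1}$, $\Y\subseteq\R^{N_2}$ and $\Xi\subseteq\R^{N_p}$ is a nonempty finite union of polytopes. This covers all bounded sets with a rational mixed-integer linear programming (MILP) representation. We write $\theta^\star\in\R\cup\{+\infty\}$ for the optimal value.

Problem~\eqref{eq:kadapt} goes back to Bertsimas and Caramanis~\cite{BC10}, and MILP reformulations for binary decisions are given in~\cite{HKW15}. Subramanyam, Gounaris and Wiesemann~\cite{SGW} treat the general case by branch-and-bound. Each node of their tree assigns finitely many scenarios to each policy and solves the resulting MILP. A \emph{most violated} scenario is then computed, and the $K$ children assign it to the $K$ policies. Their main result states that the accumulation points along infinite branches are optimal \cite[Theorem~2]{SGW}. They also prove finite termination if $\Y$ is finite and the constraints are deterministic \cite[Theorem~3]{SGW}, by an argument that bounds the depth by about $|\Y|^K$.

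Later work has studied node selection in this scheme~\cite{JPB}, polyhedral partitions of the uncertainty set~\cite{RWH}, the number of policies needed~\cite{Kurtz}, and complexity classes~\cite{PKGH}. Continuous instances are polynomially solvable if $K\le3$, the uncertainty is confined to $\bm h$ and the polytope $\Xi$ has boundedly many vertices~\cite{KMM}, or if $K$ and all dimensions are fixed~\cite{CGW}. We are not aware of any convergence rate for the scheme when $K\ge2$. For $K=1$ it is the classical discretization method of semi-infinite programming~\cite{BF76}. That method has an iteration bound exponential in the number of decisions~\cite{MB09}, and there are variants with local quadratic convergence~\cite{SK} and with other choices of discretization points~\cite{TJK}. Cutting-plane methods that query centers in the decision space converge linearly on convex problems~\cite{Levin}. Their constants, however, grow with the number of decisions, and exponentially so with the number of integer decisions~\cite{BO17}.

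This paper makes two contributions. On the algorithmic side, we change only the scenario on which the scheme branches. The new \emph{balanced rule} converges linearly on every instance of~\eqref{eq:kadapt}, and the violation decays at a rate that depends on $K$ and $\Xi$ alone (Theorem~\ref{thm:linear}). It solves pure integer instances exactly at logarithmic depth, even if the constraints are uncertain (Theorem~\ref{thm:finite}). On the analytical side, we find the exact worst-case order of the most violated rule (Theorem~\ref{thm:original}), and we show that the balanced rule has optimal order among all rules (Theorem~\ref{thm:lower}). Table~\ref{tab:summary} collects the bounds.

\begin{table}[tb]
\centering\small
\begin{tabular}{llll}
\toprule
Branching rule & Depth & Number of nodes & Source\\
\midrule
most violated & finite, no bound & finite, no bound & \cite{SGW}\\
most violated & $\Theta(\epsilon^{-(r+1)/2})$ & $\exp\Theta(\epsilon^{-(r+1)/2})$ if $K\ge3$ & Theorem~\ref{thm:original}\\
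balanced & $\mathcal O_K(f\log\epsilon^{-1})$ & $\epsilon^{-\mathcal O_K(f)}$ & Theorem~\ref{thm:linear}\\
any & $\Omega_K(f\log\epsilon^{-1})$ & $\epsilon^{-\Omega_K(f)}$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior for $K\ge2$ as $\epsilon\downarrow0$. Here $\Xi$ is a full-dimensional polytope with $f$ faces of dimension at most $r=\min\{K-1,N_p\}$. In the second row, the upper bounds assume that the maximizers are taken from these faces, and the lower bounds hold on simplices. The last row holds for every $0/1$-polytope and every simplicial polytope.}
\label{tab:summary}
\end{table}

We borrow several ideas. Shrinking a set of consistent hypotheses by a constant factor is the halving method of learning theory~\cite{Lit88}, and small certificates are used to find such a step in~\cite{HPRW}. The reduction of a convex cover of a polytope to a few points on its low-dimensional faces appears in~\cite{KMM} for $K\le3$. Our argument for general $K$ uses a face-preserving map, as is common in proofs of KKM-type theorems (see, e.g.,~\cite{MZ}). A related search problem, for covers of a triangle by three convex sets, is solved with $\mathcal O(\log^2\epsilon^{-1})$ queries in~\cite{GIMMM}.

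Section~\ref{sec:analysis} introduces a potential function and shows that it can be reduced in all children of a node at once. Section~\ref{sec:scheme} derives the convergence results, Section~\ref{sec:comparison} treats other branching rules, and Section~\ref{sec:conclusions} concludes. The appendix shows how to compute the scenarios.

\textbf{Notation.} Vectors are set in boldface, and $\e_i$ is the $i$th unit vector. Faces are nonempty, and a polytope is a face of itself. The root of a tree has depth $0$. The constants hidden in $\mathcal O_K$ and $\Omega_K$ depend only on $K$.

\section{Problem Analysis}\label{sec:analysis}

Let $g_0(\theta,\bx,\by_k,\bxi)=\bm c^\top\bx+\bm d(\bxi)^\top\by_k-\theta$, and for $l=1,\dots,L$ let $g_l(\theta,\bx,\by_k,\bxi)$ be the $l$th entry of $\bm T(\bxi)\bx+\bm W(\bxi)\by_k-\bm h(\bxi)$. As in~\cite{SGW}, the \emph{violation} of $(\theta,\bx,\by)$ is the value of the \emph{separation problem}
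\begin{equation}\label{eq:sep}
\Sep(\theta,\bx,\by)=\max_{\bxi\in\Xi}\;\min_{k\in\K}\;\max_{0\le l\le L}\;g_l(\theta,\bx,\by_k,\bxi).
\end{equation}
This function is continuous, and it is nonincreasing in $\theta$. It is nonpositive exactly when $(\bx,\by)$ has objective value at most $\theta$ in~\eqref{eq:kadapt}. Hence
\begin{equation}\label{eq:sip}
\theta^\star=\min\left\{\theta\,:\,\Sep(\theta,\bx,\by)\le0,\ \bx\in\X,\ \by\in\Y^K\right\}.
\end{equation}
A \emph{node} is a tuple $\tau=(\Xi_1,\dots,\Xi_K)$ of finite subsets of $\Xi$. Its \emph{master problem} is
\begin{equation}\label{eq:master}
\min\left\{\theta\,:\,\bx\in\X,\ \by\in\Y^K,\ g_l(\theta,\bx,\by_k,\bxi)\le0\ \ \forall k\in\K,\ \forall\bxi\in\Xi_k,\ \forall l=0,\dots,L\right\}.
\end{equation}
We write $\tau+(\bxi,k)$ for the node obtained by adding $\bxi$ to $\Xi_k$.

To fix the scale, let $\Lambda>0$ be any number such that $|g_l(\theta,\bx,\by_k,\bxi)-g_l(\theta,\bx,\by_k,\bxi')|\le\Lambda$ for all $l$, $\bx\in\X$, $\by_k\in\Y$ and $\bxi,\bxi'\in\Xi$. Fix a representation of $\Xi$ as a finite union of polytopes, and let $\F$ list their faces of dimension at most $K-1$. Faces of different polytopes count as different members of $\F$, and we write $G\subseteq F$ only for faces of the same polytope. Set
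\[
f=|\F|,\qquad r=\max_{F\in\F}\dim F,\qquad D=K(r+1),\qquad M=f\sum_{i=1}^{r+1}i\binom Ki .
\]
Then $r\le\min\{K-1,N_p\}$, $D\le K^2$ and $M\le fK2^{K-1}$.

\begin{obs}\label{obs:skeleton}
The maximum in~\eqref{eq:sep} is attained on some $F\in\F$.
\end{obs}

\begin{proof}
Take a maximizer, a polytope $P$ of the representation that contains it, and indices $l_1,\dots,l_K$ that attain the inner maxima there. The linear program
\[
\max\{\zeta\,:\,\bxi\in P,\ \zeta\le g_{l_k}(\theta,\bx,\by_k,\bxi)\ \forall k\in\K\}
\]
has value $\Sep(\theta,\bx,\by)$. It has an optimal vertex $(\zeta,\bxi)$, and this $\bxi$ is optimal in~\eqref{eq:sep}. If $\bxi$ lies in the relative interior of a $j$-dimensional face of $P$, then at least $j+1$ of the $K$ inequalities involving $\zeta$ are active. Thus $j\le K-1$.
\end{proof}

A solution with positive violation therefore yields $K$ affine functions that are simultaneously positive somewhere on a face in $\F$. Our potential measures all such tuples that a node has not yet excluded, whether or not they arise from actual decisions.

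For $F\in\F$, let $A_F$ be the set of affine functions $a:F\to[-1,1]$. It is the unit ball of the supremum norm in a space of dimension $\dim F+1$. Let $\mu_F$ be the uniform probability measure on $A_F^K$. For a node $\tau$, define
\[
V_F(\tau)=\left\{\bm a\in A_F^K\,:\,a_k\le0\text{ on }\Xi_k\cap F\ \ \forall k\in\K,\quad \max_{\bxi\in F}\min_{k\in\K}a_k(\bxi)>0\right\}
\]
and
\[
\Psi(\tau)=\sum_{F\in\F}\mu_F(V_F(\tau)).
\]
The potential $\Psi$ is at most $f$, and adding scenarios never increases it.

\begin{prop}[Potential and Violation]\label{prop:volume}
Let $\tau\ne(\emptyset,\dots,\emptyset)$. Every feasible solution of the master problem at $\tau$ satisfies $\Sep(\theta,\bx,\by)\le4\Lambda\,\Psi(\tau)^{1/D}$.
\end{prop}

\begin{proof}
Assume that $\zeta=\Sep(\theta,\bx,\by)>0$, and take a maximizer $\bar\bxi\in F\in\F$. For each $k$ there is an index $l$ such that the affine function $q_k=g_l(\theta,\bx,\by_k,\cdot)$ satisfies $q_k(\bar\bxi)\ge\zeta$. We have $q_k\le0$ on $\Xi_k$, and some $\Xi_k$ is nonempty, so $\zeta\le\Lambda$. Put $\rho=\zeta/(4\Lambda)\le1/4$ and
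\[
b_k(\bxi)=\frac{q_k(\bxi)-q_k(\bar\bxi)}{2\Lambda}+\rho .
\]
Then $|b_k|\le3/4$ on $F$, $b_k(\bar\bxi)=\rho$, and $b_k\le-\rho$ on $\Xi_k$. Hence $V_F(\tau)$ contains every tuple $\bm a$ with $\max_F|a_k-b_k|<\rho$ for all $k$. These tuples have measure $\rho^{K(\dim F+1)}\ge\rho^D$.
\end{proof}

We next look for a scenario that reduces $\Psi$ whichever policy receives it. For $G\in\F$ and $\bxi\in G$, let
\[
m_k(G,\bxi)=\sum_{F\in\F:\,F\supseteq G}\mu_F\big(\{\bm a\in V_F(\tau):a_k(\bxi)>0\}\big).
\]
The tuples counted here are excluded once $\bxi$ joins $\Xi_k$, so
\begin{equation}\label{eq:drop}
\Psi(\tau+(\bxi,k))\le\Psi(\tau)-m_k(G,\bxi).
\end{equation}

\begin{prop}[Simultaneous Progress]\label{prop:balanced}
Every node $\tau$ satisfies
\[
\max_{G\in\F}\;\sup_{\bxi\in G}\;\min_{k\in\K}\;m_k(G,\bxi)\;\ge\;\Psi(\tau)/M .
\]
\end{prop}

The proof uses the standard fact that a continuous map of a polytope into itself is surjective if it maps every face into itself. Indeed, its restriction to the relative boundary is homotopic within that boundary to the identity. The map therefore cannot omit a relative interior point, and its image is closed.

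\begin{proof}
Denote the left-hand side by $m^\star$. We color each scenario with a policy for which it makes the least progress, and we show that $M$ colored scenarios suffice to exclude nearly all tuples.

Fix a polytope $P$ of the representation of $\Xi$, and let $\F_P$ consist of its faces in $\F$. Fix $\gamma>0$, and let $V_F^\gamma$ be the set of all $\bm a\in V_F(\tau)$ with $\max_F\min_ka_k>\gamma$. Since each $A_F$ is compact, there is $\delta>0$ such that $|a(\bxi)-a(\bxi')|\le\gamma$ for all $F\in\F_P$, $a\in A_F$ and $\bxi,\bxi'\in F$ with $\|\bxi-\bxi'\|\le\delta$. Triangulate $P$ by simplices of diameter at most $\delta$, and keep only the simplices that lie in a member of $\F_P$. For such a simplex $\sigma$, let $G(\sigma)\in\F_P$ be the smallest face containing it. Give each vertex $\bw$ of the triangulation that we have kept a color $\chi(\bw)\in\K$ with
\begin{equation}\label{eq:color}
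m_{\chi(\bw)}(G(\bw),\bw)\le m^\star .
\end{equation}

\emph{Marking a few vertices.} The \emph{type} of $\sigma$ is the pair $(G(\sigma),I(\sigma))$, where $I(\sigma)$ is the set of colors of its vertices. Note that $1\le|I(\sigma)|\le r+1$. For every type $(G,I)$ that occurs, choose one simplex of that type as its representative. Choose a point in the representative, and mark one of its vertices of each color in $I$. We write $\bm p(\sigma)$ for the point chosen for the type of $\sigma$, so that $\bm p(\sigma)\in G(\sigma)$. The set $Z$ of marked vertices satisfies
\[
|Z|\le|\F_P|\sum_{i=1}^{r+1}i\binom Ki=|\F_P|\,M/f ,
\]
however small $\delta$ is.

\emph{A surjective map.} Let $\varphi$ send the barycenter of each simplex $\sigma$ to $\bm p(\sigma)$, and extend it affinely over the simplices of the barycentric subdivision. If $\sigma$ lies in a face $G\in\F_P$, then $\bm p(\sigma)\in G(\sigma)\subseteq G$. Hence $\varphi$ is continuous and maps each face in $\F_P$ into itself. It follows that $\varphi(F)=F$ for all $F\in\F_P$.

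\emph{The marked vertices exclude $V_F^\gamma$.} Let $F\in\F_P$ and $\bm a\in V_F^\gamma$, and take $\bxi\in F$ with $a_k(\bxi)>\gamma$ for all $k$. Since $\bxi\in\varphi(F)$, it is a convex combination of $\bm p(\sigma_0),\dots,\bm p(\sigma_s)$ for some chain $\sigma_0\subset\dots\subset\sigma_s$ of simplices in $F$. Pick $k\in I(\sigma_0)$. This color belongs to every $I(\sigma_j)$. As $a_k$ is affine, we have $a_k(\bm p(\sigma_j))>\gamma$ for some $j$. The representative of the type of $\sigma_j$ lies in $F$, contains $\bm p(\sigma_j)$, and has a marked vertex $\bw$ of color $k$. By the choice of $\delta$, we obtain $a_{\chi(\bw)}(\bw)>0$.

A union bound and~\eqref{eq:color} now give
\begin{align*}
\sum_{F\in\F_P}\mu_F(V_F^\gamma)
&\le\sum_{F\in\F_P}\;\sum_{\bw\in Z\cap F}\mu_F\big(\{\bm a\in V_F(\tau):a_{\chi(\bw)}(\bw)>0\}\big)\\
&=\sum_{\bw\in Z}m_{\chi(\bw)}(G(\bw),\bw)\;\le\;|\F_P|\,\frac Mf\,m^\star .
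\end{align*}
Letting $\gamma\downarrow0$ and summing over $P$ yields $\Psi(\tau)\le Mm^\star$.
\end{proof}

We call $\bxi\in\Xi$ \emph{balanced} for $\tau$ if
\begin{equation}\label{eq:balanced}
\Psi(\tau+(\bxi,k))\le\Big(1-\frac1{2M}\Big)\Psi(\tau)\qquad\forall k\in\K .
\end{equation}
By~\eqref{eq:drop} and Proposition~\ref{prop:balanced}, every node has a balanced scenario. The factor $2$ leaves room for approximate computation.

\section{Solution Scheme}\label{sec:scheme}

We state the algorithm (Section~\ref{sec:algorithm}), prove its convergence (Section~\ref{sec:convergence}), and discuss the cost of a branching step (Section~\ref{sec:cost}).

\subsection{Branch-and-Bound Algorithm}\label{sec:algorithm}

The following is the algorithm of~\cite{SGW} with a tolerance $\epsilon\ge0$, except that Step~6 leaves the scenario open.
\begin{enumerate}
\item \emph{Initialize.} The only open node is the root $(\emptyset,\dots,\emptyset)$. The incumbent value is $\theta^\inc=+\infty$.
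\item \emph{Check termination.} If no node is open, return the incumbent $(\theta^\inc,\bx^\inc,\by^\inc)$, or report infeasibility if $\theta^\inc=+\infty$.
\item \emph{Select.} Remove a node $\tau$ from the open nodes.
\item \emph{Bound.} Compute an optimal solution $(\theta,\bx,\by)$ of~\eqref{eq:master}. If there is no feasible solution, or if $\theta\ge\theta^\inc$, go to Step~2.
\item \emph{Separate.} If $\Sep(\theta,\bx,\by)\le\epsilon$, make $(\theta,\bx,\by)$ the incumbent and go to Step~2.
\item \emph{Branch.} Choose $\bxi\in\Xi$, open the nodes $\tau+(\bxi,k)$ for $k\in\K$, and go to Step~3.
\end{enumerate}
By convention, the root has $\theta=-\infty$, and its violation $+\infty$ is attained by every scenario. The \emph{most violated rule} of~\cite{SGW} chooses a maximizer of~\eqref{eq:sep} in Step~6. The \emph{balanced rule} chooses any balanced scenario. That scenario depends only on $\Xi$ and $\tau$, and it need not cut off the current solution.

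\begin{obs}[Correctness]\label{obs:correct}
Suppose that the algorithm terminates, under any rule. Then every feasible solution of~\eqref{eq:sip} is feasible in the master problem of some leaf, and every leaf has master value at least the final $\theta^\inc$. In particular, $\theta^\inc\le\theta^\star$. If $\theta^\inc<+\infty$, then $\Sep(\theta^\inc,\bx^\inc,\by^\inc)\le\epsilon$.
\end{obs}

\begin{proof}
A feasible solution of~\eqref{eq:sip} serves each scenario with one of its policies. If it is feasible at a branched node, it is thus feasible at one of the children. A leaf is closed in Step~4 or~5, after which $\theta^\inc$ is at most its master value, and $\theta^\inc$ never increases. The last claim is the test in Step~5.
\end{proof}

\subsection{Convergence Analysis}\label{sec:convergence}

Our main result needs no assumption beyond those made for problem~\eqref{eq:kadapt}.

\begin{thm}[Linear Convergence]\label{thm:linear}
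Under the balanced rule, the following hold for any node selection.
\begin{enumerate}
\item[(i)] At every node of depth $\ell\ge1$, every feasible solution of the master problem satisfies
\[
\Sep(\theta,\bx,\by)\le4\Lambda f^{1/D}\exp\Big(-\frac{\ell}{2MD}\Big).
\]
\item[(ii)] If $0<\epsilon\le\Lambda$, the algorithm terminates with a tree of depth at most
\[
\ell_\epsilon=\big\lceil2M\big(\ln f+D\ln(4\Lambda/\epsilon)\big)\big\rceil=\mathcal O_K\big(f\log(2f\Lambda/\epsilon)\big).
\]
The tree has at most $(\ell_\epsilon+1)K^{\ell_\epsilon}=(2f\Lambda/\epsilon)^{\mathcal O_K(f)}$ nodes.
\item[(iii)] For every feasible instance there are $C>0$ and $\rho\in(0,1)$ such that every optimal master solution $(\theta,\bx,\by)$ at depth $\ell\ge1$ is within distance $C\rho^\ell$ of a feasible solution of~\eqref{eq:sip}. If $\theta\le\theta^\star$, it is within distance $C\rho^\ell$ of an optimal solution.
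\end{enumerate}
\end{thm}

\begin{proof}
By~\eqref{eq:balanced}, a node of depth $\ell$ has $\Psi\le f\exp(-\ell/(2M))$. Proposition~\ref{prop:volume} gives (i). At depth $\ell_\epsilon$ the bound in (i) is at most $\epsilon$, so no node of that depth is branched. This gives (ii).

For (iii) we use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $u$ and $v$ are continuous semialgebraic functions on a compact semialgebraic set, and $v$ vanishes wherever $u$ does, then $|v|^n\le C'|u|$ for some integer $n\ge1$ and some $C'>0$. Let $\underline\theta$ and $\overline\theta$ be the minimum and maximum of $\bm c^\top\bx+\bm d(\bxi)^\top\by_1$ over $\X\times\Y\times\Xi$. The interval $[\underline\theta,\overline\theta]$ contains $\theta^\star$ and all finite master values. Take $u=\max\{\Sep,0\}$ on $[\underline\theta,\overline\theta]\times\X\times\Y^K$, and let $v$ be the distance to the zero set of $u$. Together with (i), this proves the first claim. The second follows in the same way with $\theta^\star$ in place of $\overline\theta$, since the zero set then consists of the optimal solutions.
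\end{proof}

The condition $\theta\le\theta^\star$ holds at every branched node if Step~3 selects a node of smallest master value. Indeed, by the proof of Observation~\ref{obs:correct}, at each selection either $\theta^\inc\le\theta^\star$ or some open node admits an optimal solution of~\eqref{eq:sip}. Under this selection, both the lower bounds and the distances to the optimal set converge linearly along every infinite branch. The most violated rule lacks this property even on very small instances.

\begin{ex}\label{ex:slow}
Consider the instance
\[
\inf_{\substack{x\in[0,1],\\ y_1,y_2\in\{0,1\}}}\;\sup_{\xi\in[0,1]}\;\inf_{k\in\{1,2\}}\left\{-x\,:\,x-\xi\le y_k,\ \ \xi x\le1-y_k\right\}.
\]
No policy serves a scenario in $(0,x)$, so $\theta^\star=0$. Apply the most violated rule with $\epsilon=0$. The tree has a node with $s=\min\Xi_1>0$ and $\Xi_2\subseteq\{0\}$. If the root scenario is positive, this is the first child of the root, and otherwise it is the first child of $(\emptyset,\{0\})$. At any such node the master solution has $x=s$ and $y_1=0$.

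If $y_2=0$, which requires $\Xi_2=\emptyset$, then the most violated scenario is $0$, and we follow the second child. If $y_2=1$, then it is the maximizer $s/(1+s)$ of $\min\{s-\xi,s\xi\}$, and we follow the first child. With at most one exception, each step thus increases $1/s$ by one. None of these nodes can be closed, and their bounds satisfy $\theta^\star-\theta=\Theta(1/\ell)$.
\end{ex}

We turn to exact solutions. Suppose that $\X$ and $\Y$ are finite and all data are rational. After multiplying the objective and the constraints by a positive integer, there is an integer $U\ge1$ with
\begin{equation}\label{eq:integral}
g_l(0,\bx,\by_k,\bv)\in\mathbb Z\cap[-U,U]\qquad\text{for all $l$, $\bx\in\X$, $\by_k\in\Y$ and vertices $\{\bv\}\in\F$}.
\end{equation}

\begin{thm}[Finite Convergence]\label{thm:finite}
Let $\X$ and $\Y$ be finite, let~\eqref{eq:integral} hold, and put $\Delta=(K+1)!\,U^K$. With the balanced rule and $\epsilon=1/(2\Delta^2)$, the algorithm either returns an exactly feasible and optimal solution $(\bx^\inc,\by^\inc)$ of~\eqref{eq:kadapt} or correctly reports infeasibility. Its tree has depth $\mathcal O_K(f\log(2fU))$ and $(2fU)^{\mathcal O_K(f)}$ nodes.
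\end{thm}

\begin{proof}
The bounds follow from Theorem~\ref{thm:linear}(ii) with $\Lambda=2U$. By Observation~\ref{obs:skeleton} and Carath\'eodory's theorem, $\Sep(\theta,\bx,\by)$ is the value of a linear program
\[
\max\Big\{\zeta\,:\,\bla\in\R^K_+,\ \ \sum_i\lambda_i=1,\ \ \zeta-\sum_i\lambda_i\,g_{l_k}(0,\bx,\by_k,\bv_i)\le-\theta\,\mathbb I[l_k=0]\ \ \forall k\in\K\Big\}
\]
for some vertices $\bv_1,\dots,\bv_K$ and indices $l_1,\dots,l_K$, where $\mathbb I$ is the indicator. Cramer's rule at an optimal vertex gives
\begin{equation}\label{eq:cramer}
\Sep(\theta,\bx,\by)=(\alpha+\beta\theta)/\gamma\qquad\text{for integers $\alpha,\beta,\gamma\in[-\Delta,\Delta]$ with $\gamma\ne0$}.
\end{equation}
If the instance is infeasible, then $\Sep$ is positive everywhere. Hence $\Sep(\theta,\bx,\by)\ge\Sep(\lceil\theta\rceil,\bx,\by)\ge1/\Delta>\epsilon$, and no incumbent is ever accepted.

Otherwise, let $(\bx^\star,\by^\star)$ be optimal. Along a strictly increasing sequence $\theta_n\to\theta^\star$, the values $\Sep(\theta_n,\bx^\star,\by^\star)$ are positive and tend to zero. One triple $(\alpha,\beta,\gamma)$ occurs infinitely often in~\eqref{eq:cramer}, and it must satisfy $\beta\ne0$ and $\theta^\star=-\alpha/\beta$. By~\eqref{eq:cramer} again, every positive value of $\Sep(\theta^\star,\cdot,\cdot)$ is at least $\Delta^{-2}$. Observation~\ref{obs:correct} gives $\Sep(\theta^\star,\bx^\inc,\by^\inc)\le\Sep(\theta^\inc,\bx^\inc,\by^\inc)\le\epsilon<\Delta^{-2}$. Thus $\Sep(\theta^\star,\bx^\inc,\by^\inc)\le0$.
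\end{proof}

\begin{rem}[Combining the Rules]
Since $\Psi$ never increases, the balanced and the most violated rule can be used on alternate levels. Theorems~\ref{thm:linear} and~\ref{thm:finite} then hold with the depths doubled. The combined scheme also keeps the termination guarantee of \cite[Theorem~3]{SGW}. The proof of that result only needs two nodes of an infinite branch that share the same $\by$, the earlier of which is branched on a most violated scenario.
\end{rem}

\subsection{Cost of a Branching Step}\label{sec:cost}

If $0<\epsilon\le\Lambda$, then Proposition~\ref{prop:volume} shows that $\Psi(\tau)\ge(\epsilon/4\Lambda)^D$ at every branched node other than the root. The same holds at the root, where each vertex contributes $2^{-K}$. The next result, which we prove in the appendix, therefore applies in Step~6.

\begin{prop}[Tractability]\label{prop:compute}
Fix $K$. Suppose that we are given the rational vertex lists of the faces in $\F$, a node $\tau$ with rational scenarios, and a rational $\psi\in(0,1]$ with $\Psi(\tau)\ge\psi$. Then a balanced scenario can be computed in polynomial time. It is a convex combination of $K$ vertices whose weights have $\mathcal O_K(\log(2f/\psi))$ bits.
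\end{prop}

A branching step thus takes time polynomial in the size of $\F$ and in $\log(\Lambda/\epsilon)$. If $\X$ and $\Y$ are polytopes, then~\eqref{eq:master} is a linear program, and~\eqref{eq:sep} reduces to at most $f(L+1)^K$ linear programs. For fixed $K$ and $f$, the whole algorithm then runs in time polynomial in the input size and $\Lambda/\epsilon$. This holds with random recourse and with any number of decisions.

\section{Comparison with Other Branching Rules}\label{sec:comparison}

We first analyze the rule of~\cite{SGW} (Section~\ref{sec:original}) and then arbitrary rules (Section~\ref{sec:arbitrary}).

\subsection{Most Violated Scenarios}\label{sec:original}

Under the most violated rule, each scenario given to a policy is well separated from the convex hull of that policy's earlier scenarios. Such sequences are the convexified packings of~\cite{AMST}. We bound their length by passing to an outer parallel body, a device familiar from polytope approximation~\cite{Dudley}. We then build an instance that forces the algorithm to generate a packing of the same order.

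\begin{thm}[Rate of the Most Violated Rule]\label{thm:original}
The most violated rule has the following properties.
\begin{enumerate}
\item[(i)] Let $0<\epsilon\le\Lambda$, and let the maximizers of~\eqref{eq:sep} be taken from faces in $\F$. Then the tree has depth at most $1+2Kf(r+1)^{r+1}(\Lambda/\epsilon)^{(r+1)/2}$.
\item[(ii)] For every $r\ge1$ there are $\kappa>0$ and an $r$-dimensional simplex $\Xi$ with the following property. For all $K\ge r+1$ and all sufficiently small $\epsilon>0$, there is a feasible instance with binary decisions and $\Lambda=1$ on which the tree has depth at least $\kappa\epsilon^{-(r+1)/2}$ and at least $(K-1)^{\kappa\epsilon^{-(r+1)/2}}$ nodes. This holds for every node selection and every way of breaking ties.
\end{enumerate}
\end{thm}

The condition in (i) can always be met by Observation~\ref{obs:skeleton}, and it is automatic if $K>N_p$. Without it, the same proof gives the bound with $N_p$ in place of $r$.

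\begin{proof}[Proof of (i)]
Fix a branch and discard the root scenario. Group the other scenarios by the policy that receives them and by a face $F\in\F$ that contains them. There are at most $Kf$ groups. Let $\bz^1,\dots,\bz^n$ be one group, in order of appearance. For each $t$, some affine function that varies by at most $\Lambda$ on $F$ exceeds $\epsilon$ at $\bz^t$ and is nonpositive at all $\bz^s$ with $s<t$. If $j=\dim F$ is zero, then $n\le1$.

Otherwise, John's theorem provides affine coordinates in which $\mathbb B\subseteq F\subseteq j\mathbb B$, where $\mathbb B$ is the Euclidean unit ball of $\R^j$. The gradients of the above functions then have norm at most $\Lambda$. With $h=\epsilon/\Lambda$, we obtain unit vectors $\bm u_t$ such that $\bm u_t^\top(\bz^t-\bz^s)\ge h$ for all $s<t$. The cap
\[
\{\bw\in\bz^t+\mathbb B\,:\,\bm u_t^\top(\bw-\bz^t)>1-h\}
\]
misses $\bz^s+\mathbb B$ for all $s<t$. The $n$ caps are therefore disjoint subsets of $(j+1)\mathbb B$. Up to a null set, each contains a cone of height $h$ and base radius $\sqrt h$. Writing $\omega_j$ for the volume of $\mathbb B$, we get $n\,\omega_{j-1}h^{(j+1)/2}/j\le\omega_j(j+1)^j$. Since $\omega_j\le2\omega_{j-1}$, it follows that $n\le2(r+1)^{r+1}h^{-(r+1)/2}$.
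\end{proof}

\begin{proof}[Proof of (ii)]
\emph{A packing.} Write $\bxi=(\bxi',\xi_r)\in\R^{r-1}\times\R$. Let $m\ge2$ be an integer, $N=m^{r+1}$ and $\eta=1/(2m^2)$. List the pairs in $\{1,\dots,m\}^{r-1}\times\{1,\dots,m^2\}$ as $(\bw_t,j_t)$, $t=1,\dots,N$, with $j_t$ nondecreasing. Define
\[
\bz^t=\Big(\frac{\bw_t}m,\ \frac{j_t-\|\bw_t\|_2^2}{m^2}\Big)\in[-r,r]^r,\qquad
a_t(\bxi)=\xi_r+\frac{2\bw_t^\top\bxi'}m-\frac{\|\bw_t\|_2^2+j_t}{m^2}.
\]
Then $a_t(\bz^s)=(j_s-j_t-\|\bw_s-\bw_t\|_2^2)/m^2$. This is zero for $s=t$ and at most $-2\eta$ for $s<t$.

\emph{The uncertainty set.} Take a simplex in $\R^{r-1}$ with vertices $\bm u_1,\dots,\bm u_r$ that contains $[-4r,4r]^{r-1}$; for $r=1$ it is a point. If $\bxi'$ lies in this simplex, then $|a_t(\bxi)-\xi_r|\le C$, where $C=r+2\max_i\|\bm u_i\|_1$. Put $H=C+2r$. Let $\Xi$ have the vertices $\bv_i=(\bm u_i,-H)$ for $i\le r$ and $\bv_{r+1}=(\bm0,H)$. Then $\Xi\supseteq[-r,r]^r$.

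Let $\beta_i$ be the barycentric coordinates on $\Xi$, let $\delta=1/(2H)$, and define the \emph{corners} $E_i=\{\bxi\in\Xi:\beta_i(\bxi)\ge1-\delta\}$. They are pairwise disjoint, and on $E_i$ the coordinate $\xi_r$ is within $1$ of its value at $\bv_i$. Hence no corner contains a point $\bz^t$. Moreover, $a_t\le-1$ on $E_1,\dots,E_r$ and $a_t\ge1$ on $E_{r+1}$.

\emph{The instance.} Let $\bm b_1,\dots,\bm b_{r-1}$ be the unit vectors of $\R^{r-1}$, and let $\bm b_r=-\sum_{i<r}\bm b_i$. Set
\[
q_{ti}(\bxi)=\eta+a_t(\bxi)+\gamma\,\bm b_i^\top(\bxi'-\bw_t/m)\quad(i\le r),\qquad q_{t,r+1}(\bxi)=\eta-a_t(\bxi),
\]
where $\gamma>0$ is so small that the terms containing it lie in $[-\eta,\eta]$ on $\Xi$. These functions have three properties.
\begin{enumerate}
\item[(a)] We have $q_{ti}\le0$ on $E_i$.
\item[(b)] If $a_t(\bxi)\le-2\eta$, then $q_{ti}(\bxi)\le0$ for all $i\le r$. If $a_t(\bxi)\ge2\eta$, then $q_{t,r+1}(\bxi)\le0$.
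\item[(c)] We have $\min_iq_{ti}(\bxi)\le\eta$, with equality exactly at $\bxi=\bz^t$.
\end{enumerate}
The first two are immediate. For (c), note that $\frac1r\sum_{i\le r}q_{ti}+q_{t,r+1}=2\eta$. If all $q_{ti}(\bxi)$ are at least $\eta$, then they all equal $\eta$, which is equivalent to $a_t(\bxi)=0$ and $\bxi'=\bw_t/m$.

The number $B=H+C+1$ bounds all $|q_{ti}|$ on $\Xi$. Take $\X=\{\e_1,\dots,\e_{N+1}\}$, $\Y=\{\e_1,\dots,\e_{r+1}\}$, $c_t=t$ and $\bm d=\bm0$. The constraints on a policy $\by_k$ are
\[
\sum_{t\le N}q_{ti}(\bxi)\,x_t\le B(1-y_{ki}),\qquad \frac{2B}\delta\big(\beta_i(\bxi)-1+\delta\big)\le2By_{ki}\qquad(i=1,\dots,r+1).
\]
Let $\bx=\e_t$ with $t\le N$. The policy $\e_i$ can violate only the constraint $q_{ti}\le0$ and the corner constraints with index $j\ne i$. The $j$th corner constraint is violated only within $E_j$. Its violation is at most $2B$, with equality exactly at $\bv_j$.

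Define $\bar\by$ by $\bar\by_k=\e_{\min\{k,r\}}$ for $k<K$ and $\bar\by_K=\e_{r+1}$. Then $(\e_{N+1},\bar\by)$ is feasible, because each scenario lies in at most one corner. Run the algorithm with a tolerance in $(0,\eta)$; it terminates by (i). By (c), no solution with $\bx=\e_t$ and $t\le N$ is accepted. Every node with master value $t\le N$ is therefore branched.

\emph{The branching scenarios.} Consider a non-root node with master solution $(t,\e_t,\by)$, where $t\le N$. If some $\e_i$ is missing from $\by$, then the violation is $2B$ at $\bv_i$ and smaller at all points other than vertices. In this case the node is branched on a vertex. If no $\e_i$ is missing, then the violation is zero on the corners by (a), and it equals $\max\{0,\min_iq_{ti}\}$ elsewhere. By (c), the node is then branched on $\bz^t$.

The root scenario $\bxi^0$ is arbitrary. We claim that there are $k_0\in\K$ and $J\subseteq\{1,\dots,N\}$ with $|J|\ge N/4$ such that $(\e_t,\bar\by_{k_0})$ is feasible at $\bxi^0$ for all $t\in J$. If $\bxi^0$ lies in a corner, this follows from (a). Otherwise, note that for each value of $\bw_t$, at most two of the $m^2\ge4$ values of $j_t$ give $|a_t(\bxi^0)|<2\eta$. One of the two cases of (b) thus applies to at least $N/4$ indices $t$.

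\emph{A large subtree.} Start at child $k_0$ of the root. At a node branched on $\bv_i$, follow one child $k$ with $\bar\by_k=\e_i$. At a node branched on some $\bz^t$, follow all of the children $1,\dots,K-1$. Consider a node reached in this way. Let $s$ be the largest index of a scenario $\bz^s$ added after the root step, with $s=0$ if there is none, and suppose that $s<\max J$. Let $t'$ be the smallest element of $J$ above $s$.

By (a), (b) and the choice of $J$, the solution $(t',\e_{t'},\bar\by)$ is feasible at this node. The master value $t$ thus satisfies $t\le t'$. It also satisfies $t>s$, since master values do not decrease along a branch and $\bz^s$ excludes $\e_s$. The node is therefore branched on a vertex or on $\bz^t$ with $s<t\le t'$. Each vertex is used at most once along a branch, because a scenario that has already been assigned is not violated. Hence every path of the subtree passes through a branching on $\bz^t$ for each $t\in J$. The tree thus has depth at least $N/4$ and at least $(K-1)^{N/4}$ nodes.

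Finally, divide the constraints by $\Lambda_r=2B/\delta$, which depends only on $r$. Then $\Lambda=1$ is admissible, and the argument applies whenever $\epsilon<\eta/\Lambda_r$. The choice $m=\lfloor(4\Lambda_r\epsilon)^{-1/2}\rfloor$ completes the proof.
\end{proof}

The instances in (ii) have $f=2^{r+1}-1$. On them, the balanced rule needs only polynomially many nodes in $1/\epsilon$ for each fixed $K$.

\subsection{Arbitrary Scenarios}\label{sec:arbitrary}

We now show that neither the logarithm nor the factor $f$ in Theorem~\ref{thm:linear} can be avoided, even by a rule that is tailored to the instance.

\begin{thm}[Optimality of the Rate]\label{thm:lower}
Let $K\ge2$, and let $\Xi$ be a polytope of positive dimension whose faces in $\F$ have at most $\nu$ vertices each. Put $\alpha=f/((K+1)K^\nu)$. There are $\kappa>0$ and an instance over $\Xi$, with $\X$ a box, $\Y$ finite and only $\bm h$ uncertain, such that the following holds under every rule. A terminating run with tolerance $\epsilon\in(0,1]$ has at least $\kappa\epsilon^{-\alpha}$ leaves, and hence depth at least $\log_K(\kappa\epsilon^{-\alpha})$. No run with $\epsilon=0$ terminates.
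\end{thm}

For simplicial polytopes we can take $\nu=K+1$ if $\dim\Xi\ge K$; in Table~\ref{tab:summary} and in the abstract, simplicial polytopes are understood to have at least this dimension. For $0/1$-polytopes, such as cubes and budget sets with an integer budget, we can take $\nu=2^{K-1}$, since a $j$-dimensional face projects injectively onto $j$ of the coordinates. If $K=2$, then $\nu=2$ for every polytope. In all these cases the best worst-case depth is $\Theta_K(f\log\epsilon^{-1})$ as $\epsilon\downarrow0$. The last claim of the theorem also shows that, once $\X$ is continuous and the constraints are uncertain, no rule guarantees termination at zero tolerance.

\begin{proof}
\emph{Choosing faces.} The polytope has at most twice as many vertices as edges. For some $n\in\{2,\dots,K\}$, it therefore has at least $f/(K+1)$ faces of dimension $n-1$. In each such face $F$, fix a chain of faces $F_1\subset\dots\subset F_n=F$ with $\dim F_i=i-1$, and let $F_0=\emptyset$. Given a coloring of the vertices of $\Xi$ with $n$ colors, call $F$ \emph{good} if all vertices in $F_i\setminus F_{i-1}$ have color $i$, for every $i$. Under a uniformly random coloring, this has probability at least $K^{-\nu}$. We can thus fix a coloring with $R\ge\alpha$ good faces.

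Any $n$ vertices of distinct colors in a good face are affinely independent. Hence the intersection of two different good faces misses a color.

\emph{Affine functions.} For a good face $F$, let $\psi_i$ be affine and nonnegative on $F$, with zero set $F_{i-1}$. Set
\[
q_{Fi}=\omega^i\psi_i-\frac1n\sum_{j=1}^n\omega^j\psi_j,\qquad\text{so that}\qquad\sum_{i=1}^nq_{Fi}=0\ \text{ on }F .
\]
At a vertex of color $j$ we have $\psi_j>0$ and $\psi_{j+1}=\dots=\psi_n=0$. For large $\omega$, it follows that $q_{Fi}\le-1$ at all vertices of $F$ whose color is not $i$. Let $B\ge1$ bound all $q_{Fi}$ from above on their faces, and let $\gamma=1/(2B+2)$. Extend each $q_{Fi}$ affinely to $\Xi$ so that $q_{Fi}\le-2(B+1)/\gamma$ at all vertices outside $F$. This is achieved by subtracting a large multiple of an affine function that vanishes on $F$ and is positive on $\Xi\setminus F$.

Choose a vertex $\bv_j\in F$ of each color $j$. The matrix $\bm Q=(q_{Fi}(\bv_j))_{ij}$ has negative off-diagonal entries and zero column sums. For small $t>0$, the matrix $\bm I-t\bm Q$ is thus positive and column stochastic. By the Perron--Frobenius theorem, the kernel of $\bm Q$ is spanned by a positive vector. The convex hull of the columns of $\bm Q$ therefore contains a neighborhood of $\bm0$ in the hyperplane $\{\bm s:\sum_is_i=0\}$. So there is $\delta\in(0,1/2]$ such that, for all good $F$,
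\begin{equation}\label{eq:onto}
\sum_is_i=0,\ \ \|\bm s\|_\infty\le2\delta\quad\Longrightarrow\quad\exists\,\bxi\in F:\ q_{Fi}(\bxi)=s_i\ \ \forall i .
\end{equation}

\emph{The instance.} Let $\X=[-\delta,\delta]^{Rn}$ with coordinates $x_{Fi}$, and let $\Y=\{\e_1,\dots,\e_n\}$. The objective is $\sum_{F,i}x_{Fi}$, and the constraints on a policy $\by_k$ are
\[
q_{Fi}(\bxi)-x_{Fi}\le(B+1)(1-y_{ki})\qquad\text{for all good $F$ and all $i$}.
\]
The policy $\e_i$ is feasible at $\bxi$ exactly when $q_{Fi}(\bxi)\le x_{Fi}$ for all good $F$. Fix $\bar\by\in\Y^K$ containing every $\e_i$, and let $\X^0=\{\bx\in\X:\sum_ix_{Fi}=0\ \forall F\}$.

\emph{Every $(0,\bx,\bar\by)$ with $\bx\in\X^0$ is feasible in~\eqref{eq:sip}.} Write $\bxi\in\Xi$ as a convex combination of vertices. Let $p_i$ be the total weight of color $i$, and let $o_F$ be the total weight outside $F$. Then
\[
q_{Fi}(\bxi)\le(B+1)p_i-1\qquad\text{and}\qquad q_{Fi}(\bxi)\le B-2(B+1)o_F/\gamma .
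\]
If some $p_i\le\gamma$, then the first bound shows that $\e_i$ is feasible. Otherwise, at most one good face has $o_F<\gamma/2$, because the intersection of two such faces would contain all colors. By the second bound, the constraints of all other good faces hold for every $i$. If there is an exceptional face $F$, then $\sum_iq_{Fi}(\bxi)\le0=\sum_ix_{Fi}$, so its constraint holds for some $i$.

\emph{Every leaf has master value at least $-Rn\epsilon$.} Let $\bx=\bx^\inc$ be the returned first-stage decision, fix a good face $F$, and put $\sigma=\sum_ix_{Fi}$. By~\eqref{eq:onto}, some $\bxi\in F$ has $q_{Fi}(\bxi)=x_{Fi}-\sigma/n$ for all $i$. Every policy has violation at least $-\sigma/n$ there, so $\sigma\ge-n\epsilon$. Thus $\theta^\inc\ge-Rn\epsilon$, and the claim follows from Observation~\ref{obs:correct}.

\emph{Counting leaves.} At a leaf, the vectors $\bx$ that are feasible together with $\bar\by$ form either the empty set or a box $\{\bx\in\X:\bx\ge\bm u\}$ with $\bm u\in\X$. By the previous step, $\sum_{F,i}u_{Fi}\ge-Rn\epsilon$. Each point of $\X^0$ in this box therefore satisfies $0\le x_{Fi}-u_{Fi}\le Rn\epsilon$ for all $F$ and $i$. By Observation~\ref{obs:correct}, the boxes of the leaves cover $\X^0$. After the coordinates $x_{Fn}$ are dropped, $\X^0$ contains a cube of side $2\delta/n$ and dimension $(n-1)R$. For $\epsilon=0$, finitely many leaves cannot cover it. For $\epsilon>0$, at least $(2\delta/(Rn^2\epsilon))^{(n-1)R}$ leaves are needed, and $(n-1)R\ge\alpha$.
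\end{proof}

\section{Conclusions}\label{sec:conclusions}

The worst-case behavior of $K$-adaptability branch-and-bound depends strongly on the branching scenario. Most violated scenarios can produce trees of size exponential in $1/\epsilon$. Balanced scenarios give linear convergence and trees of polynomial size on every instance. The rate is governed by the low-dimensional faces of the uncertainty set, and for boxes and integer budget sets it is optimal up to factors that depend on $K$.

These are worst-case results, and we have not tested the balanced rule numerically. The master problems remain MILPs, the constants are exponential in $K$, and our procedure for finding balanced scenarios is not designed for practical use. It would be valuable to have a cheaper rule with the same guarantee, and to determine the best dependence on $K$.

\appendix

\section{Computation of Balanced Scenarios}

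We rely on cylindrical algebraic decomposition; see~\cite{Collins} and \cite[Chapter~11]{BPR}. For a fixed number of variables, it performs two tasks in time polynomial in the number, degrees and coefficient lengths of the input polynomials. It eliminates the quantifiers of a first-order formula over the reals. It also computes a cylindrical decomposition adapted to given semialgebraic sets, with a defining formula and an algebraic sample point for each cell.

By a \emph{step function} we mean a nonnegative rational combination of indicator functions of semialgebraic sets.

\begin{prop}[Parametric Volumes]\label{prop:param}
Fix integers $s,d\ge0$ and a rational $q>1$. Let $E\subseteq\R^s\times[-1,1]^d$ be given by a formula with rational coefficients and a bounded number of variables, and let $\eta\in(0,1)$ be rational. One can compute in polynomial time a step function $\hat v$ with
\[
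\hat v(\bla)\le\operatorname{vol}_d\{\bm u:(\bla,\bm u)\in E\}\le q^d\,\hat v(\bla)+\eta\qquad\forall\bla\in\R^s .
\]
\end{prop}

\begin{proof}
We use induction on $d$. For $d=0$, take the indicator of $E$. For $d\ge1$, a cylindrical decomposition splits $E$ into graphs, whose fibers over $\bla$ are null sets, and polynomially many bands
\[
\{(\bz,t)\,:\,\bz\in C_i,\ \alpha_i(\bz)<t<\beta_i(\bz)\},\qquad C_i\subseteq\R^s\times[-1,1]^{d-1},\quad i=1,\dots,n .
\]
If $n=0$, take $\hat v=0$. Otherwise, choose $J=\mathcal O(\log(2n/\eta))$ with $n2^dq^{-J}\le\eta/2$. For $j=1,\dots,J$, let
\[
C_{ij}=\{\bz\in C_i\,:\,2q^{-j}<\beta_i(\bz)-\alpha_i(\bz)\le2q^{1-j}\}.
\]
These sets have formulas of polynomial size in a bounded number of variables. Let $v_{ij}(\bla)$ be the volumes of their fibers. By Fubini's theorem, the volume of the fiber of $E$ lies between $v=\sum_{ij}2q^{-j}v_{ij}$ and $qv+\eta/2$. Apply the induction hypothesis to each $C_{ij}$ with accuracy $\eta/(4nJ)$, and set $\hat v=\sum_{ij}2q^{-j}\hat v_{ij}$. The recursion has fixed depth, so the total time is polynomial.
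\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
Put $\eta=\psi/(8M)$. Enumerate the faces $G\in\F$ and the $K$-tuples $(\bv_1,\dots,\bv_K)$ of vertices of $G$, allowing repetitions. By Carath\'eodory's theorem, the points $\bxi(\bla)=\sum_i\lambda_i\bv_i$, with $\bla$ in the standard simplex, cover $G$ as the tuple varies.

For $F\supseteq G$, represent $a\in A_F$ by its values at $\dim F+1$ affinely independent vertices of $F$. Then $A_F$ is a rational polytope in $[-1,1]^{\dim F+1}$. The dimension is at most $K$, so the volume of $A_F$ and an inequality description of $F$ in affine coordinates can be computed in polynomial time. The set
\[
\{(\bla,\bm a)\,:\,\bm a\in V_F(\tau),\ a_k(\bxi(\bla))>0\}
\]
is thus given by a formula of polynomial size in $\mathcal O(K^2)$ variables. Apply Proposition~\ref{prop:param} to it with $q^D\le4/3$ and accuracy $\eta\min\{1,\operatorname{vol}(A_F)^K\}/f$. Dividing by $\operatorname{vol}(A_F)^K$ and summing over $F$, we obtain step functions with
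\[
\tfrac34\,m_k(G,\bxi(\bla))-\eta\le\hat m_k(\bla)\le m_k(G,\bxi(\bla)).
\]
The function $\min_k\hat m_k$ is constant on the cells of a common cylindrical decomposition, so we can maximize it exactly over the simplex. By Proposition~\ref{prop:balanced}, the best point over all faces and tuples satisfies $\min_km_k(G,\bxi(\bla))\ge3\Psi(\tau)/(4M)-\eta$.

It remains to round $\bla$. Let $\rho=\eta/(fK)$, and compute a point $\bla'$ of the simplex with $\mathcal O_K(\log(1/\rho))$ bits and $\|\bla-\bla'\|_1\le\rho$. Write $\bxi=\bxi(\bla)$ and $\bxi'=\bxi(\bla')$. Then $|a(\bxi)-a(\bxi')|\le\rho$ for all $F\supseteq G$ and $a\in A_F$. The body $A_F$ contains the bipyramid over each slice $\{a:a(\bxi)=t\}$ whose apexes are the constant functions $\pm1$. For uniform $a\in A_F$, the density of $a(\bxi)$ is therefore at most $(\dim F+1)/2\le K$, and the event $0<a(\bxi)\le\rho$ has probability at most $K\rho$. Rounding thus lowers each $m_k$ by at most $fK\rho=\eta$. We conclude that
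\[
\min_{k\in\K}m_k(G,\bxi')\ge\frac{3\Psi(\tau)}{4M}-2\eta\ge\frac{\Psi(\tau)}{2M},
\]
and $\bxi'$ is balanced by~\eqref{eq:drop}.
\end{proof}

\end{document}
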